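# Optimality of Clarke Stationarity for Stable Smooth Reformulations of Complementarity Constraints under MPEC-LICQ

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smoothing methods for mathematical programs with complementarity constraints converge to generalized (Clarke, or C-) stationary points, which may admit feasible descent directions. We show that this guarantee is optimal in a precise sense. We allow sequences of smooth nonlinear programs with any number of auxiliary variables, any coupling between complementarity pairs, and any continuous dependence on the objective. The programs must have locally bounded level sets, and either satisfy the Mangasarian-Fromovitz condition or have fixed subanalytic constraints and positive tolerances. They must preserve unique global solutions. Under vanishing perturbations, limits of their KKT points must be weakly stationary, with the correct objective value.

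Consider a point of a $C^2$ problem at which MPEC-LICQ holds and $b\ge1$ pairs are biactive. The multipliers of these pairs have $4^b$ strict sign patterns, of which only one is piecewise stationary. We prove that every such reformulation forces at least $2^b$ patterns: whenever the point is nondegenerate with one of these patterns, it is an accumulation point of KKT points. The number is exactly $2^b$ only if the patterns are the C-stationary ones. If one C-stationary pattern is not forced, the number is at least $3\cdot2^{b-1}$. Both bounds are attained. We also find the exact optimum for every product weighting of the patterns.

**Key Words.** Mathematical programs with equilibrium constraints, smoothing method, regularization, generalized stationarity, critical groups, lower bounds.

**AMS Subject Classifications.** 90C33, 90C30, 58E05.

## 1 Introduction

Most numerical methods for mathematical programs with equilibrium constraints (MPEC) replace the given problem by a sequence of ordinary nonlinear programs. This paper determines how good the first-order guarantee of such a replacement can be. We consider

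$$
\begin{array}{rl}\min\limits_{u=(x,y)} & f(u)\\ \text{subject to} & g(u)\ge0\\ & 0\le F(u)\perp y\ge0,\end{array}\tag{1}
$$

where $u\in\Re^{n+m}$ and $f$, $g$, $F$ are twice continuously differentiable. General background can be found in [16].

Facchinei, Jiang and Qi [4] and Jiang and Ralph [9] replace complementarity by smooth equations such as

$$
\sqrt{y_i^2+F_i(u)^2+\mu_k^2}-y_i-F_i(u)=0,\qquad \mu_k\downarrow0.\tag{2}
$$

They obtain generalized stationary limits without strict complementarity. For the function in (2), generalized stationarity is the C-stationarity of Scheel and Scholtes [18]. It is weaker than piecewise stationarity, as [9, Example 3.9] shows, and that paper ends by asking for other smoothing functions.

Many other reformulations have since been proposed; see [8] for a comparison. The relaxation of Scholtes [19] again gives C-stationarity. The relaxations in [11, 12] give the stronger M-stationarity for exact Karush-Kuhn-Tucker (KKT) points, but Kanzow and Schwartz [13] showed that this is lost for approximate ones. Stronger conclusions are available under second-order conditions [6, 19], or from subproblems that retain a combinatorial structure [1].

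We study all smooth reformulations at once. A *scheme* assigns a smooth nonlinear program to each objective $f$ and each index $k$. It may be designed for the particular constraints of (1), use any number of auxiliary variables, treat the complementarity pairs jointly, and depend on $f$. We require it to be *stable* in the sense of Section 3. Briefly, the programs are well posed and continuous in $f$, they preserve unique global solutions, and limits of their KKT points remain weakly stationary, with the correct value, under vanishing perturbations.

Fix a feasible point $u^*$ at which MPEC-LICQ holds and $b\ge1$ pairs are biactive. If $u^*$ is a nondegenerate weakly stationary point, its $2b$ biactive multipliers have one of $4^b$ sign patterns. Each negative multiplier gives a feasible descent direction. We call a pattern *forced* if $u^*$ is a limit of KKT points of the scheme for every objective that makes $u^*$ nondegenerate with this pattern. For every stable scheme we prove the following.

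- At least $2^b$ patterns are forced, and equality holds only when they are exactly the C-stationary patterns (Theorem 5.3).
- If some C-stationary pattern is not forced, then at least $3\cdot2^{b-1}$ patterns are (Theorem 5.3).
- For any product weighting of the patterns, no scheme does better than one that ignores the objective and treats each pair separately (Theorem 5.4).
- If the programs satisfy the Mangasarian-Fromovitz constraint qualification (MFCQ), excluding the C-stationary pattern of a single pair creates spurious *local minimizers* (Corollary 5.5).

The smoothing (2) attains $2^b$. In this sense the guarantee of [4, 9] is the unique best one.

The closest earlier work is topological. Jongen, Rückmann and Shikhman [10] proved that the lower level sets of (1) change topology at nondegenerate C-stationary points; see also Ralph and Stein [17]. Lämmel and Shikhman [15] related these points to KKT points of the Scholtes relaxation, and Shikhman [20] discusses their relevance to regularization. That theory does not give our bound, because a scheme need not preserve the topology of the feasible set. Indeed, Section 6 exhibits a stable scheme that avoids every spurious C-stationary pattern. No individual spurious pattern is unavoidable, so the bound must come from relations between different patterns.

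We obtain these relations by attaching homology groups to stationary points and following them as multipliers change sign. Critical groups and their continuation are classical [3]. The localization by two level functions that agree outside a compact set, and the passage to a limit by a product modulo a direct sum, are borrowed from microlocal sheaf theory [7, 14]. Related ideas appear in Vichery's homological subdifferential [21]. Our proofs use only singular homology.

Section 2 reviews stationarity. Section 3 defines stable schemes and reduces them to unconstrained problems. Section 4 constructs the critical groups, and Section 5 proves the lower bounds. Section 6 shows that the bounds are attained. A continuation lemma is proved in the Appendix.

As for notation, $\|\cdot\|$ is the Euclidean norm and $a_-=\max\{-a,0\}$. Homology $H_*$ has rational coefficients. A sequence may be indexed by any infinite set of integers $k$, so that "limit" includes limits along subsequences.

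## 2 Preliminaries on Stationarity

The functions $g$ and $F$ are fixed throughout. An *objective* is any $C^2$ function on $\Re^{n+m}$.

**Definition 2.1** *Let $u$ be feasible for (1), and consider the gradients of those functions $g_i$, $F_i$, $y_i$ that vanish at $u$. MPEC-LICQ holds at $u$ if they are linearly independent. The point $u$ is weakly stationary for $f$ if $\nabla f(u)$ is a linear combination of them with nonnegative coefficients on the $\nabla g_i(u)$.*

Fix a feasible point $u^*$ satisfying MPEC-LICQ. Let $\beta=\{i:y_i^*=F_i(u^*)=0\}$ and assume $b=|\beta|\ge1$. Denote the $2b$ functions $y_i,F_i$, $i\in\beta$, by $v_j$, $j\in V$. The two labels of the pair $i$ form a set $V_i=\{j,\bar\jmath\}$. For $S\subseteq V$ put $\bar S=\{\bar\jmath:j\in S\}$. A set $\sigma\subseteq V$ is a *face* if $\sigma\cap\bar\sigma=\emptyset$.

Let $s$ collect the functions $g_i$ active at $u^*$. Let $e$ collect the vanishing member of each pair $i\notin\beta$. By MPEC-LICQ there are affine functions $r$, vanishing at $u^*$, such that $(v,s,e,r)$ is a $C^2$ coordinate system on an open neighborhood $U_0$ of $u^*$. If $U_0$ is small, feasibility in $U_0$ means

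$$
v\ge0,\qquad \{j:v_j>0\}\text{ is a face},\qquad s\ge0,\qquad e=0.\tag{3}
$$

A feasible point of $U_0$ is weakly stationary exactly when

$$
v_j\,\partial_{v_j}f=0\ \ (j\in V),\qquad 0\le s\perp\partial_sf\ge0,\qquad \partial_rf=0.\tag{4}
$$

**Definition 2.2** *A weakly stationary point with $v=0$ and $s=0$ is nondegenerate if all the multipliers $\lambda_j=\partial_{v_j}f$ are nonzero, $\partial_sf>0$, and the reduced Hessian $\partial^2_{rr}f$ is nonsingular. Its pattern is $S=\{j\in V:\lambda_j<0\}$.*

This is the nondegeneracy of [10], without a sign restriction on $\lambda$. At such a point the usual stationarity concepts [5, 16, 18] read as follows.

| Concept | Patterns | Number |
|---|---|---|
| piecewise, strong or M-stationary | $S=\emptyset$ | $1$ |
| C-stationary | $S=\bar S$ | $2^b$ |
| A-stationary | $S\cap\bar S=\emptyset$ | $3^b$ |
| weakly stationary | all $S\subseteq V$ | $4^b$ |

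We write $\mathcal C=\{S\subseteq V:S=\bar S\}$.

**Lemma 2.3** *A nondegenerate point of $\bar f$ has a neighborhood containing at most one weakly stationary point of each $f$ that is locally $C^2$-close to $\bar f$.*

**Proof.** Near the point, (4) forces $v=0$ and $s=0$. On $\{v=0,\ s=0,\ e=0\}$ the map $r\mapsto\partial_rf$ is injective on a fixed small ball, since its derivative is close to a fixed nonsingular matrix. ∎

## 3 Smooth Reformulations of MPEC

A *scheme* assigns to each objective $f$ and each $k$ a program

$$
P_k(f):\qquad \min_z\ p(z)\quad\text{subject to}\quad a(z)\ge0,\quad h(z)=0
$$

in variables $z=(u,\zeta)\in\Re^{n+m}\times\Re^{N_k}$. The functions $p,a,h$ are $C^1$ and may depend on $k$ and $f$. Their dimensions depend only on $k$. The scheme also specifies tolerances $\varepsilon_k\ge0$.

**Definition 3.1** *A point $z$ is a $\theta$-KKT point of $P_k(f)$ if there are $\nu\ge0$ and $\pi$ such that, with $L=p-\nu^Ta+\pi^Th$,*

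$$
\|\nabla_uL\|\le\theta,\quad \nabla_\zeta L=0,\quad \|h\|\le\varepsilon_k,\quad\|a_-\|\le\varepsilon_k,\quad|\nu_ia_i|\le\varepsilon_k\ \text{ for all } i.
$$

*When $\theta=0$ we call $z$ a KKT point.*

If $\varepsilon_k=0$, the last notion is the usual one. A *polytope* of objectives is the convex hull of finitely many objectives, with its finite-dimensional topology.

The scheme is *stable at $u^*$* if the following assumptions hold for some compact neighborhood $U$ of $u^*$.

**(S1)** For each $k$ and each polytope $\mathcal P$, the functions $p,a,h$ and their $z$-derivatives are jointly continuous in $f\in\mathcal P$ and $z$. For each $T\in\Re$, the set of $(f,z)$ with $f\in\mathcal P$, $z$ feasible, $u\in U$ and $p\le T$ is compact.

**(S2)** One of the following holds for all $k$.

 (a) $\varepsilon_k=0$, and the MFCQ holds at every feasible point of $P_k(f)$ with $u\in U$.

 (b) $\varepsilon_k>0$, and $a$ and $h$ are subanalytic and independent of $f$.

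**(S3)** Suppose $\bar u\in\operatorname{int}U$ is the only global solution of (1) for $f$. Then there are feasible points $z_k$ of $P_k(f)$, for all large $k$, with $u_k\to\bar u$ and $p(z_k)\to f(\bar u)$. Every sequence of feasible points with $u_k\in U$ and $\limsup p(z_k)\le f(\bar u)$ has these two properties.

**(S4)** Suppose $f_k\to f$ in a polytope, $\theta_k\to0$, and $z_k$ is a $\theta_k$-KKT point of $P_k(f_k)$. If $u_k\in U$, $u_k\to u$, and $p(z_k)$ is bounded above, then $u$ is weakly stationary for $f$ and $p(z_k)\to f(u)$.

**Remarks.**

(i) Assumption (S4) asks only for weak stationarity. Its force lies in allowing vanishing errors in the objective and in the stationarity equation. Convergence of values is automatic when $p(z)=f(u)$.

(ii) Case (S2b) is meant for relaxations that violate the MFCQ. The tolerances may tend to zero arbitrarily fast.

(iii) The assumptions persist when $U$ is shrunk, so we take $U\subset U_0$. Let $W(f)$ be the set of weakly stationary points of $f$ in $U$. By (3) and (4), $W$ has a closed graph over each polytope.

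We say that $\bar u$ is a limit of points $z_k=(u_k,\zeta_k)$ when $u_k\to\bar u$.

**Definition 3.2** *A pattern $S\subseteq V$ is forced if, for every $f$ for which $u^*$ is nondegenerate with pattern $S$, the point $u^*$ is a limit of KKT points of $P_k(f)$. It is trapping if, for every such $f$ with positive definite reduced Hessian, $u^*$ is a limit of local minimizers of $P_k(f)$.*

Any convergence theorem covering all KKT points of the scheme must admit all forced patterns. To find these patterns, we first remove the constraints.

**Lemma 3.3** *Let the scheme be stable at $u^*$. Let $\mathcal P$ be a polytope and $\mathcal P_0\subseteq\mathcal P$ a finite set. Choose $T$ with $f\le T-2$ on $U$ for all $f\in\mathcal P$. There are open balls $B_k\subseteq\Re^{N_k}$ and $C^1$ functions $Q_k^f(z)$, continuous in $(f,z)$ together with their gradients, with the following properties on $Z_k=U\times B_k$.*

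**(Q1)** *The set $\{(f,z)\in\mathcal P\times Z_k:Q_k^f(z)\le T\}$ is compact.*

**(Q2)** *Suppose $f_k\to f$, $u_k\to u$, $Q_k^{f_k}(z_k)\le T$, $\nabla_\zeta Q_k^{f_k}(z_k)=0$ and $\nabla_uQ_k^{f_k}(z_k)\to0$. Then $u\in W(f)$ and $Q_k^{f_k}(z_k)\to f(u)$.*

**(Q3)** *For $f\in\mathcal P_0$, assumption (S3) holds with $Q_k^f$ in place of $p$ and $Z_k$ in place of the feasible set.*

**(Q4)** *For $f\in\mathcal P_0$, each critical point of $Q_k^f$ with value at most $T$ is within $1/k$ of a KKT point of $P_k(f)$.*

**(Q5)** *In case (S2a), for $f\in\mathcal P_0$, each $z$ with $Q_k^f(z)\le T$ is joined to a feasible point of $P_k(f)$ by a path of length at most $1/k$ on which $Q_k^f\le Q_k^f(z)+1/k$.*

**Proof.** Fix $k$. Let $K$ be the compact set in (S1), and let $B_k$ contain its $\zeta$-components. Put

$$
q=\|h\|^2+\|a_-\|^2,\qquad Q=p+Rq .
$$

In $\mathcal P\times U\times\overline{B_k}$, the compact sets $\{Q\le T\}$ decrease to $K$ as $R\to\infty$. This gives (Q1) for large $R$.

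There are $\gamma>0$ and $\alpha\in(0,1)$ such that, near $K$,

$$
\|\nabla q\|\ge\gamma q^\alpha.\tag{5}
$$

In case (S2b) this is the Łojasiewicz inequality for $C^1$ subanalytic functions [2]. In case (S2a) it holds with $\alpha=1/2$. Otherwise a limit of the unit vectors $(a_-,h)/\sqrt q$ would be a nonzero multiplier contradicting the MFCQ.

Let $R\to\infty$, and let points $(f_R,z_R)\in\{Q\le T\}$ converge to $(f,z)\in K$. Then $p(z)\le\liminf Q(z_R)$.

Suppose also that $\nabla_\zeta Q(z_R)=0$ and $\|\nabla_uQ(z_R)\|\to\theta\le1$. Then $R\nabla q$ is bounded. By (5), $Rq^\alpha$ is bounded, and hence $Rq\to0$. The multipliers $\nu=2Ra_-$ and $\pi=2Rh$ satisfy $\nabla L=\nabla Q$.

In case (S2a) their norm $2R\sqrt q$ is bounded, so $z$ is a $\theta$-KKT point. In case (S2b) we have $|\nu_ia_i|\le2Rq$, so $z_R$ itself is a $\|\nabla_uQ(z_R)\|$-KKT point for large $R$.

By compactness we can therefore fix $R$ so large that two statements hold.

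- Whenever $Q\le T$, $\nabla_\zeta Q=0$ and $\|\nabla_uQ\|\le1$, the tuple $(f,z,\|\nabla_uQ\|,Q)$ is within $1/k$ of a tuple $(f',z',\theta,p(z'))$, where $z'$ is a $\theta$-KKT point of $P_k(f')$ with $u'\in U$. For the finitely many $f\in\mathcal P_0$ we can take $f'=f$.
- For $f\in\mathcal P_0$, each $z$ with $Q\le T$ is within $1/k$ of a feasible $z'$ with $u'\in U$ and $p(z')\le Q(z)+1/k$.

The first statement gives (Q4) and, with (S4), gives (Q2). The second gives (Q3), since $Q=p$ at feasible points.

For (Q5), follow a solution of $\dot z=-\nabla q(z)$. By (5), $\frac d{dt}\sqrt q\le-\frac\gamma2\|\dot z\|$ while $q>0$, and $q$ decays exponentially. The curve thus has length at most $2\sqrt q/\gamma$ and ends at a feasible point. Along it $q$ decreases, and $p$ changes by at most $1/k$ if $R$ is large. ∎

## 4 Critical Groups of a Scheme

In this section $\mathcal P$, $\mathcal P_0$, $T$ and $Q_k^f$ are as in Lemma 3.3, and all objectives belong to $\mathcal P$.

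### 4.1 Definition and Continuation

For a $C^1$ function $\varphi$ on $U$ put $X_k(f,\varphi)=\{z\in Z_k:Q_k^f(z)\le\varphi(u)\}$. For $\varphi^-\le\varphi^+\le T-1$ define

$$
\mathbf H_d(f;\varphi^-,\varphi^+)=\prod_kH_{d,k}\Big/\bigoplus_kH_{d,k},\qquad H_{d,k}=H_d\big(X_k(f,\varphi^+),X_k(f,\varphi^-)\big).
$$

This vector space is nonzero exactly when $H_{d,k}\ne0$ for infinitely many $k$. The construction preserves exact sequences.

**Lemma 4.1** *Let $D\subset\operatorname{int}U$ and $\mathcal K\subseteq\mathcal P$ be compact. Let $O\subset U$ be an open set containing $W(f)\cap D$ for all $f\in\mathcal K$. There is $\theta>0$ with the following properties.*

*(i) For large $k$ and all $f\in\mathcal K$, a point with $u\in D$, $Q_k^f\le T$, $\nabla_\zeta Q_k^f=0$ and $\|\nabla_uQ_k^f\|\le\theta$ has $u\in O$.*

*(ii) Let $(f_t,\varphi_t^-,\varphi_t^+)$, $0\le t\le1$, be a continuous path in $\mathcal K\times C^1(U)\times C^1(U)$ with $\varphi_t^-\le\varphi_t^+\le T-1$. Suppose that*

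$$
\varphi_t^-=\varphi_t^+\text{ off }D,\quad\|\nabla\varphi_t^\pm\|\le\theta,\quad\nabla\varphi_t^\pm=0\text{ on }O,\quad\varphi_t^\pm(u)\ne f_t(u)\text{ for }u\in W(f_t)\cap D.
$$

*Then for large $k$ the functions $Q_k^{f_t}-\varphi_t^\pm$ have no critical point with value $0$ and $u\in D$. Moreover, $\mathbf H_*(f_t;\varphi_t^-,\varphi_t^+)$ is independent of $t$ up to isomorphism.*

**Proof.** If (i) failed for every $\theta$, then (Q2) would produce a point of $(W(f)\cap D)\setminus O$ for some $f\in\mathcal K$.

For (ii), suppose that such critical points exist for infinitely many $k$, with parameters $t_k$. By (i) they have $u\in O$, so they are critical points of $Q_k^{f_{t_k}}$. Passing to a limit with (Q2) gives $u\in W(f_t)\cap D$ with $f_t(u)=\varphi_t^\pm(u)$, a contradiction. Lemma A.1 now applies for all large $k$. Its compactness hypothesis follows from (Q1). ∎

Let $\bar u\in\operatorname{int}U$ be an isolated point of $W(f)$, and let $c=f(\bar u)$. Choose a compact neighborhood $D\subset\operatorname{int}U$ of $\bar u$ with $W(f)\cap D=\{\bar u\}$. Choose a *bump* $\chi$, that is, a smooth function with values in $[0,1]$, supported in $D$ and equal to $1$ near $\bar u$.

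**Definition 4.2** *The critical groups of $\bar u$ are $C_*(f,\bar u)=\mathbf H_*(f;c-\eta\chi,c+\eta\chi)$ for small $\eta>0$.*

These groups do not depend on the choices, up to isomorphism. To see this, join two choices of $\eta\chi$ by a segment and apply Lemma 4.1 on the union of the two neighborhoods.

**Proposition 4.3** *Let $\bar u\in\operatorname{int}U$ be isolated in $W(\bar f)$, with $D$ as above. For all $f$ sufficiently near $\bar f$ the following hold.*

*(i) If $W(f)\cap D=\emptyset$, then $C_*(\bar f,\bar u)=0$.*

*(ii) If $W(f)\cap D=\{u_1\}$, then $C_*(\bar f,\bar u)\cong C_*(f,u_1)$.*

*(iii) If $W(f)\cap D=\{u_1,u_2\}$ and $f(u_1)<f(u_2)$, there is an exact sequence*

$$
\cdots\to C_{d+1}(f,u_2)\to C_d(f,u_1)\to C_d(\bar f,\bar u)\to C_d(f,u_2)\to\cdots .
$$

**Proof.** Put $c=\bar f(\bar u)$ and $O=\operatorname{int}\{\chi=1\}$. Since $W$ has a closed graph, $W(f)\cap D\subset O$ for all $f$ in a compact convex neighborhood $\mathcal K$ of $\bar f$. Take $\theta$ from Lemma 4.1. Fix $\eta<1$ small enough for Definition 4.2 and such that $\eta\|\nabla\chi\|\le\theta$.

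Let $f\in\mathcal K$ be so near $\bar f$ that, for every objective on the segment between them, the weakly stationary values in $D$ lie in $(c-\eta,c+\eta)$. For $c-\eta\le t\le t'\le c+\eta$ put

$$
G(t,t')=\mathbf H_*\big(f;\,c+(t-c)\chi,\ c+(t'-c)\chi\big).
$$

Moving $\bar f$ to $f$ in Lemma 4.1 gives $C_*(\bar f,\bar u)\cong G(c-\eta,c+\eta)$. In case (i) we can then move $t'$ down to $t$, so this group vanishes.

Now suppose that exactly one point $u_i\in W(f)\cap D$ has its value $c_i$ in $[t,t']$, and that $t<c_i<t'$. We claim that

$$
G(t,t')\cong C_*(f,u_i).\tag{6}
$$

First move the two level functions linearly to $c_i-\eta'\chi$ and $c_i+\eta'\chi$, with $\eta'>0$ small. Their gradients remain bounded by $\theta$. On $O$ they are constants in $[t,c_i)$ and $(c_i,t']$ respectively. Lemma 4.1 therefore applies.

Next move $\chi$ linearly to a bump at $u_i$ whose support lies in $O$ and excludes the other point, if there is one. The intermediate functions are locally constant on a fixed neighborhood of $W(f)\cap D$. The level functions equal $c_i\pm\eta'$ at $u_i$, and are within $\eta'$ of $c_i$ at the other point. For small $\eta'$, Lemma 4.1 applies with $\mathcal K=\{f\}$ and this neighborhood. This proves (6).

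Part (ii) is a case of (6). For (iii), choose $t$ strictly between $f(u_1)$ and $f(u_2)$. Apply (6) to the exact sequence of the triple given by the levels $c-\eta<t<c+\eta$. ∎

### 4.2 Relation to KKT Points and Minimizers

**Proposition 4.4** *Let $f\in\mathcal P_0$, and let $\bar u\in\operatorname{int}U$ be isolated in $W(f)$.*

*(i) If $\bar u$ is the only global solution of (1), then $C_0(f,\bar u)\ne0$.*

*(ii) If $C_*(f,\bar u)\ne0$, then $\bar u$ is a limit of KKT points of $P_k(f)$.*

*(iii) In case (S2a), if $C_0(f,\bar u)\ne0$, then $\bar u$ is a limit of local minimizers of $P_k(f)$.*

**Proof.** Write $\varphi^\pm=c\pm\eta\chi$, $X_k^\pm=X_k(f,\varphi^\pm)$, $Q_k=Q_k^f$ and $O=\operatorname{int}\{\chi=1\}$.

(i) Let $B\subset O$ be a closed ball about $\bar u$. By (Q3), for small $\eta$ and all large $k$ we have $Q_k>c+\eta$ when $u\in\partial B$, and $Q_k>c-\eta$ when $u\in B$. Also by (Q3), $X_k^+$ contains a point with $u\in\operatorname{int}B$. The path component of this point in $X_k^+$ cannot cross $\partial B$, so it misses $X_k^-$. Hence $H_0(X_k^+,X_k^-)\ne0$.

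(ii) Suppose that $\bar u$ is not such a limit. By (Q4) we can take $D$ so small that, for large $k$, $Q_k$ has no critical point with $u\in D$ and value at most $T$. Let $\eta$ be small and $|t|\le\eta$. By Lemma 4.1(i), $Q_k-c-t\chi$ then has no critical point with value $0$ and $u\in D$. Lemma A.1 lets us move $\varphi^+$ down to $\varphi^-$, so $C_*(f,\bar u)=0$.

(iii) Take $D$ arbitrarily small, and then take $\eta$ small. For infinitely many $k$, some path component $A_k$ of $X_k^+$ misses $X_k^-$. It lies in $\{u\in D\}$. There $0$ is a regular value of $Q_k-\varphi^+$ by Lemma 4.1, so $X_k^+$ is locally path connected. Thus $A_k$ is compact and open in $X_k^+$.

A minimizer $z_k$ of $Q_k-\varphi^+$ on $A_k$ is consequently a local minimizer in $Z_k$. By Lemma 4.1(i), it is a critical point of $Q_k$. Property (Q2) gives $u_k\to\bar u$ and $Q_k(z_k)\to c$. For large $k$, the path in (Q5) starting at $z_k$ has $u\in O$ and $Q_k<c+\eta$. By (Q1) it stays in $Z_k$, and hence in $A_k$. So $A_k$ contains a feasible point.

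Let $z_k'$ minimize $p-\varphi^+$ over the feasible points of $A_k$. It is a local minimizer of $p-\varphi^+$ on the feasible set of $P_k(f)$. By the MFCQ it is a $\theta$-KKT point of $P_k(f)$ with $\theta=\eta\max\|\nabla\chi\|$. If $\eta$ was chosen small enough, (S4) implies $u_k'\in O$ for large $k$, as in Lemma 4.1(i). Since $\varphi^+$ is constant on $O$, the point $z_k'$ is a local minimizer of $P_k(f)$. As $D$ was arbitrary, the result follows. ∎

## 5 Optimality of Clarke Stationarity

### 5.1 Test Objectives

Fix a scheme that is stable at $u^*$. Take a smooth function $\chi_0$ with values in $[0,1]$, compactly supported in $U_0$ and equal to $1$ near $U$. We identify a polynomial $P$ in $(v,s,e,r)$ with the objective $\chi_0P+1-\chi_0$. Define

$$
f_\lambda=\lambda^Tv+\tfrac12\|v\|^2+\sum_is_i+\tfrac12\|r\|^2,\qquad\lambda\in(-\rho,\rho)^V.
$$

Here $\rho>0$ is so small that all points with $0\le v_j\le\rho$ and $(s,e,r)=0$ lie in $\operatorname{int}U$.

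By (3) and (4), $W(f_\lambda)$ consists of one point $u_\tau(\lambda)$ for each face $\tau\subseteq\{j:\lambda_j<0\}$. This point has $v_j=-\lambda_j$ for $j\in\tau$, and its other coordinates are zero. Thus $u_\emptyset(\lambda)=u^*$ and

$$
f_\lambda(u_\tau(\lambda))=-\tfrac12\sum_{j\in\tau}\lambda_j^2 .
$$

Let $\Lambda_S$ be the set of $\lambda$ that are negative on $S$ and positive off $S$. If $\tau$ is a face and $\lambda\in\Lambda_\tau$, then $u_\tau(\lambda)$ is the only global solution of (1) for $f_\lambda$.

Let $\mathcal P_0$ consist of the following objectives:

- one $f_\lambda$ with $\lambda\in\Lambda_\tau$ for each face $\tau$;
- for each pattern that is not forced, one objective witnessing this in Definition 3.2;
- for each pattern that is not trapping, one objective witnessing this.

Let $\mathcal P$ be the convex hull of $\mathcal P_0$ and the polynomials of degree at most three with coefficients in $[-M,M]$. We take $M$ large enough to contain all $f_\lambda$ and the paths in the next proof. The coefficients along those paths have a bound depending only on $\mathcal P_0$ and $\rho$. We apply Sections 3 and 4 to this polytope.

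For a face $\tau\subseteq S$ define

$$
N_*(\tau,S)=C_*(f_\lambda,u_\tau(\lambda)),\qquad\lambda\in\Lambda_S.
$$

Since $\Lambda_S$ is connected, Proposition 4.3(ii) shows that this does not depend on $\lambda$.

**Lemma 5.1** *If $N_*(\emptyset,S)\ne0$, then $S$ is forced. In case (S2a), if $N_0(\emptyset,S)\ne0$, then $S$ is trapping.*

**Proof.** By Lemma 2.3 and Proposition 4.3(ii), critical groups are constant along a continuous path of objectives and nondegenerate points.

Let $f\in\mathcal P_0$ be nondegenerate at $u^*$ with pattern $S$. Join it by a segment to the polynomial $\lambda^Tv+\xi^Ts+\frac12r^TAr$ that has the same $\partial_v$, $\partial_s$ and $\partial_{rr}^2$ at $u^*$. Then move $\lambda$ into $\Lambda_S$ without changing signs, and move $\xi$ to the vector of ones. Finally move $A$, through nonsingular symmetric matrices, to a diagonal matrix with entries $\pm1$. This shows that $C_*(f,u^*)$ depends only on $S$ and the inertia of $A$. If $A$ is positive definite, a further segment adds $\frac12\|v\|^2$ and gives $C_*(f,u^*)\cong N_*(\emptyset,S)$.

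To compare adjacent inertias, consider

$$
\lambda^Tv+\sum_is_i+\tfrac13r_1^3-tr_1+\tfrac12\sum_{i\ge2}\pm r_i^2 .
$$

For $t<0$ there is no weakly stationary point in $U$. For $t=0$ the only one is $u^*$, and its groups vanish by Proposition 4.3(i). For small $t>0$ there are two nondegenerate points, at $r_1=\pm\sqrt t$, with different values. By Proposition 4.3(iii) their groups agree up to a shift of degree. Translation in $r_1$ carries either point to $u^*$ through nondegenerate points. The numbers of negative eigenvalues of the two reduced Hessians differ by one. Hence the nonvanishing of $C_*(f,u^*)$ does not depend on the inertia.

If $N_*(\emptyset,S)\ne0$ and $S$ were not forced, Proposition 4.4(ii) would contradict the choice of its witness. The second assertion follows in the same way from Proposition 4.4(iii). ∎

The next lemma relates different patterns. Its second part is where complementarity enters.

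**Lemma 5.2** *Let $\tau\subseteq S$ be a face and let $j\in\tau$.*

*(i) There is an exact sequence*

$$
\cdots\to N_{d+1}(\tau\setminus j,S)\to N_d(\tau,S)\to N_d(\tau\setminus j,S\setminus j)\to N_d(\tau\setminus j,S)\to\cdots .
$$

*(ii) If $\bar\jmath\notin S$, then $N_*(\tau,S\cup\bar\jmath)\cong N_*(\tau,S)$.*

**Proof.** (i) Choose $\lambda$ with $\lambda_j=0$ and the other signs given by $S$. Consider the isolated point $\bar u=u_{\tau\setminus j}(\lambda)$.

When $\lambda_j$ becomes slightly positive, the only weakly stationary point near $\bar u$ is $u_{\tau\setminus j}$. Proposition 4.3(ii) gives $C_*(f_\lambda,\bar u)\cong N_*(\tau\setminus j,S\setminus j)$.

When $\lambda_j$ becomes slightly negative, there are two such points, $u_\tau$ and $u_{\tau\setminus j}$. The first has the smaller value. Proposition 4.3(iii) gives the sequence.

(ii) Let $\lambda_{\bar\jmath}$ pass through zero. Since $\tau\cup\bar\jmath$ is not a face, no stationary point branches from $u_\tau$. Proposition 4.3(ii) applies throughout. ∎

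### 5.2 The Lower Bounds

**Theorem 5.3** *Let $g$ and $F$ be $C^2$. Let $u^*$ be a feasible point of (1) at which MPEC-LICQ holds and $b\ge1$ pairs are biactive. Let $\Sigma$ be the family of patterns forced by a scheme satisfying (S1)–(S4).*

*(i) For every face $\sigma$ there is $S\in\Sigma$ with*

$$
\sigma\subseteq S\subseteq\sigma\cup\bar\sigma.\tag{7}
$$

*(ii) Either $\mathcal C\subseteq\Sigma$ or $|\Sigma|\ge3\cdot2^{b-1}$. In particular $|\Sigma|\ge2^b$, with equality if and only if $\Sigma=\mathcal C$.*

*(iii) In case (S2a), if $S=\sigma$ is the only forced pattern satisfying (7), then $\sigma$ is trapping.*

**Proof.** Let $\mathcal E=\{S:N_*(\emptyset,S)\ne0\}$. By Lemma 5.1, $\mathcal E\subseteq\Sigma$.

We begin with (i) and (iii). The argument starts from a global solution on the opposite face $\bar\sigma$. By Proposition 4.4(i), $N_0(\bar\sigma,\bar\sigma)\ne0$. Adding the elements of $\sigma$ one at a time with Lemma 5.2(ii) gives

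$$
N_0(\bar\sigma,\bar\sigma\cup\sigma)\ne0 .
$$

If $N_d(\tau,S)\ne0$ and $j\in\tau$, Lemma 5.2(i) shows that

$$
N_d(\tau\setminus j,S\setminus j)\ne0\qquad\text{or}\qquad N_{d+1}(\tau\setminus j,S)\ne0 .
$$

Use this to remove the elements of $\bar\sigma$ from the first argument, one at a time. Each element either leaves the second argument as well, or stays there and raises the degree by one. We arrive at a set $\kappa\subseteq\bar\sigma$ with

$$
N_{|\kappa|}(\emptyset,\sigma\cup\kappa)\ne0 .
$$

Thus (7) holds for a member of $\mathcal E$, which proves (i). Under the hypothesis of (iii) we must have $\kappa=\emptyset$. The degree is then zero, and Lemma 5.1 shows that $\sigma$ is trapping.

For (ii) we establish an exchange property:

$$
\text{for each }S\in\mathcal E\text{ and }i\in\beta,\text{ another member of }\mathcal E\text{ agrees with }S\text{ outside }V_i.\tag{8}
$$

Let $V_i=\{j,\bar\jmath\}$ and $S_0=S\setminus V_i$. Write $M_J=N_*(\emptyset,S_0\cup J)$ for $J\subseteq V_i$. By Lemma 5.2(ii),

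$$
A:=N_*(\{j\},S_0\cup j)\cong N_*(\{j\},S_0\cup V_i).
$$

Lemma 5.2(i) gives two long exact sequences,

$$
\cdots\to A\to M_\emptyset\to M_{\{j\}}\to\cdots,\qquad\cdots\to A\to M_{\{\bar\jmath\}}\to M_{V_i}\to\cdots .
$$

If three of the four groups $M_J$ vanish, one sequence gives $A=0$, and the other then shows that the fourth vanishes. This proves (8).

A nonempty family on $l$ pairs with the exchange property has at least $2^l$ members. Indeed, the trace $S\cap V_i$ on one fixed pair takes at least two values. The members with a given trace have the exchange property on the remaining pairs, so the bound follows by induction.

If the members of $\mathcal E$ have at least three traces on some pair, the same argument gives $|\mathcal E|\ge3\cdot2^{b-1}$. Otherwise there are two traces on each pair. By (7) with $\sigma=\emptyset$, $\{j\}$ and $\{\bar\jmath\}$, one trace is empty and the other contains both $j$ and $\bar\jmath$. Hence $\mathcal E\subseteq\mathcal C$. Since $|\mathcal E|\ge2^b$, we conclude that $\mathcal E=\mathcal C$. ∎

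Counting gives every pattern the same importance. More generally, assign weights $w_i(J)\ge0$ to the subsets $J\subseteq V_i$ and put

$$
w(\Sigma)=\sum_{S\in\Sigma}\ \prod_{i\in\beta}w_i(S\cap V_i).
$$

For example, $w(\Sigma)$ may be the probability of a forced pattern when the multipliers of different pairs have independent signs.

**Theorem 5.4** *Under the assumptions of Theorem 5.3,*

$$
w(\Sigma)\ \ge\ \prod_{i\in\beta}\big(w_i(\emptyset)+m_i\big),\qquad m_i=\min\big\{w_i(V_i),\ w_i(\{j\})+w_i(\{\bar\jmath\})\big\},
$$

*where $V_i=\{j,\bar\jmath\}$. For every choice of weights, equality holds for one of the stable schemes of Section 6.*

**Proof.** For each pair choose $t_j,t_{\bar\jmath}\ge0$ with $t_j+t_{\bar\jmath}=1$, $m_it_j\le w_i(\{j\})$ and $m_it_{\bar\jmath}\le w_i(\{\bar\jmath\})$. This is possible by the definition of $m_i$.

Fix $I\subseteq\beta$. Let $\Sigma_I$ consist of the forced patterns that meet $V_i$ exactly for $i\in I$. Form a random face $\sigma$ by choosing independently from each $V_i$, $i\in I$, the label $j$ with probability $t_j$. For $S\in\Sigma_I$,

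$$
w(\{S\})\ \ge\ \Pr(\sigma\subseteq S)\prod_{i\in I}m_i\prod_{i\notin I}w_i(\emptyset).
$$

By Theorem 5.3(i), every outcome $\sigma$ is contained in some $S\in\Sigma_I$. These probabilities therefore sum to at least one. Summing over $S\in\Sigma_I$ and then over $I$ gives the bound.

For equality, apply Proposition 6.3 with $\beta_1=\{i:m_i=w_i(V_i)\}$. ∎

**Corollary 5.5** *Under the assumptions of Theorem 5.3, for each pair $V_i=\{j,\bar\jmath\}$, either $V_i$ is forced or both $\{j\}$ and $\{\bar\jmath\}$ are forced. In case (S2a) the following also hold.*

*(i) If $V_i$ is not forced, then $\{j\}$ and $\{\bar\jmath\}$ are trapping.*

*(ii) If the scheme guarantees A-stationary limits, then all $3^b$ A-stationary patterns are trapping.*

**Proof.** The first assertion and (i) follow from Theorem 5.3 with $\sigma=\{j\}$ and $\sigma=\{\bar\jmath\}$. For (ii), note that $\sigma$ is the only face satisfying (7). ∎

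## 6 Special Examples of Schemes

We take $p(z)=f(u)$ and $\varepsilon_k=0$, keep $g(u)\ge0$, and use (2) for the pairs $i\notin\beta$. Each pair $V_i=\{j,\bar\jmath\}$ is treated in one of two ways.

**Example 6.1 (Smoothing)** Impose (2). Put $\mathcal C_i=\{\emptyset,V_i\}$.

**Example 6.2 (Splitting)** Introduce a variable $\zeta_i$ and impose

$$
\zeta_i(1-\zeta_i)=0,\qquad\zeta_iv_j+(1-\zeta_i)v_{\bar\jmath}=0,\qquad(1-\zeta_i)v_j+\zeta_iv_{\bar\jmath}\ge0 .
$$

Put $\mathcal A_i=\{\emptyset,\{j\},\{\bar\jmath\}\}$.

The convergence argument in the next proof is the standard one; compare [4, 9, 19].

**Proposition 6.3** *Let MPEC-LICQ hold at $u^*$. Smooth the pairs in $\beta_1\subseteq\beta$ and split those in $\beta_2=\beta\setminus\beta_1$. After finitely many $k$ are discarded, this scheme is stable at $u^*$ and satisfies (S2a). The forced patterns are exactly those with*

$$
S\cap V_i\in\mathcal C_i\quad(i\in\beta_1),\qquad S\cap V_i\in\mathcal A_i\quad(i\in\beta_2).\tag{9}
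$$

*If $u^*$ is nondegenerate with any other pattern, it is not a limit of KKT points.*

**Proof.** Assumption (S1) is immediate. Equation (2) is equivalent to $y_i>0$, $F_i>0$ and $2y_iF_i=\mu_k^2$. On this set its gradient is

$$
-\frac{F_i\nabla y_i+y_i\nabla F_i}{y_i+F_i}.\tag{10}
$$

For $i\notin\beta$ this approaches $-\nabla e_i$, uniformly on the feasible points in $U$. For $i\in\beta_1$ it is the negative of a convex combination of $\nabla v_j$ and $\nabla v_{\bar\jmath}$.

For $i\in\beta_2$ we have $\zeta_i\in\{0,1\}$. The gradient of the first constraint is a unit vector in the direction $\zeta_i$. The $u$-gradients of the other two are $\nabla v_j$ and $\nabla v_{\bar\jmath}$.

For large $k$, the nonzero $u$-gradients of the active constraints are thus uniformly linearly independent on $U$. This gives (S2a) and bounds their multipliers in (S4). In (10), the weight of the gradient of a function with positive limit tends to zero. Limits of $\theta_k$-KKT points are therefore weakly stationary, which proves (S4).

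If the limit is $u^*$, then $\lambda_j\lambda_{\bar\jmath}\ge0$ for $i\in\beta_1$, and $\max\{\lambda_j,\lambda_{\bar\jmath}\}\ge0$ for $i\in\beta_2$. Only the patterns (9) can occur.

Limits of feasible points are feasible for (1). Conversely, every feasible $\bar u\in\operatorname{int}U$ is approximated for all large $k$. To see this, move the pairs in $\beta_1$ to nearby points of their hyperbolas, choose $\zeta_i$ to match a branch containing $\bar u$, and keep $s$ and $r$ fixed. Then solve $2y_iF_i=\mu_k^2$, $i\notin\beta$, for $e$ by the implicit function theorem. The relevant Jacobian is diagonal and positive at $e=0$. These two facts give (S3).

Finally, let $S$ satisfy (9). Form a face $\sigma$ by taking one element from each nonempty $S\cap V_i$. Then $S$ is the only pattern satisfying both (7) and (9). By Theorem 5.3(i) it is forced. ∎

**Remarks.**

(i) With $\beta_2=\emptyset$ we obtain the smoothing (2) and exactly $2^b$ forced patterns. With $|\beta_2|=1$ we obtain $3\cdot2^{b-1}$ patterns, which do not include all of $\mathcal C$. Both bounds in Theorem 5.3(ii) are therefore sharp.

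(ii) With $\beta_1=\emptyset$, no nonempty member of $\mathcal C$ is forced. Hence $\emptyset$ is the only pattern forced by all stable schemes.

(iii) Consider a guarantee of the form $S\cap V_i\in\mathcal T_i$ for all $i$; the concepts tabulated in Section 2 have this form. By Theorem 5.3(i) and Proposition 6.3, a stable scheme can provide it at nondegenerate $u^*$ if and only if each $\mathcal T_i$ contains $\mathcal C_i$ or $\mathcal A_i$.

## 7 Concluding Remarks

At a point satisfying MPEC-LICQ, C-stationarity is the unique guarantee of a stable smooth scheme that admits the fewest strict multiplier patterns. Auxiliary variables, coupling between pairs, and continuous use of the objective cannot reduce this number. A stronger result must give up one of (S1)–(S4), as active-set decisions and combinatorial subproblems do, or must select among the KKT points, as second-order methods do.

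The theorems concern the existence of KKT points and local minimizers. They do not say that a given solver will find them. We have also not classified all the families that can be forced when the pairs are coupled. It would be interesting to have such a classification, and to find the corresponding optimum for second-order cone and semidefinite complementarity constraints.

## A Appendix: A Local Continuation Lemma

Let $Z=U\times B$, where $B$ is an open ball, and let $D\subset\operatorname{int}U$ be compact. The following form of the continuation principle requires regularity only over $D$.

**Lemma A.1** *Let $\ell_t^+\le\ell_t^-$, $0\le t\le1$, be $C^1$ functions on $Z$ that agree when $u\notin D$. Suppose that they and their gradients are continuous in $(t,z)$, and that the sets $\{(t,z):\ell_t^\pm(z)\le1\}$ are compact. Suppose that no $\ell_t^\pm$ has a critical point with value $0$ and $u\in D$. Then $H_*(\{\ell_t^+\le0\},\{\ell_t^-\le0\})$ is independent of $t$ up to isomorphism.*

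**Proof.** By compactness there are $\gamma\in(0,1)$ and an open set $D_2\supset D$, with closure in $\operatorname{int}U$, such that each $\ell=\ell_t^\pm$ satisfies

$$
\|\nabla\ell\|>2\gamma\quad\text{on}\quad G_\ell=\{z:u\in D_2,\ |\ell(z)|<\gamma\}.
$$

Choose a smooth function $\omega(u)$ with values in $[0,1]$, compactly supported in $D_2$, and equal to $1$ on an open set $D_1\supset D$. Again by compactness, there is $d_0>0$, independent of $\ell$, such that $G_\ell$ contains the ball of radius $d_0$ about each point with $u\in\operatorname{supp}\omega$ and $|\ell|\le\gamma/2$. Choose $\epsilon>0$ with

$$
2\epsilon\le\gamma/2,\qquad2\epsilon\max\|\nabla\omega\|\le\gamma,\qquad4\epsilon/\gamma<d_0 .
$$

Let $-2\epsilon\le\delta\le\delta'\le2\epsilon$. We claim that $\{\ell\le\delta\omega\}$ is a strong deformation retract of $\{\ell\le\delta'\omega\}$.

A partition of unity gives a locally Lipschitz field $Y$ on $G_\ell$ with $\|Y\|\le1$ and $\nabla\ell^TY\le-2\gamma$. Both $\ell-\delta\omega$ and $\ell-\delta'\omega$ decrease along its flow at rate at least $\gamma$. A point with $\delta\omega<\ell\le\delta'\omega$ has $u\in\operatorname{supp}\omega$ and $|\ell|\le2\epsilon$. Its trajectory therefore stays in $G_\ell$ until it reaches $\{\ell=\delta\omega\}$, which takes time at most $(\ell-\delta\omega)/\gamma\le4\epsilon/\gamma$. This time, extended by zero on $\{\ell\le\delta\omega\}$, is continuous. Flowing for this time proves the claim.

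Now consider the pairs

$$
E_t(\delta)=\big(\{\ell_t^+\le\delta\}\cap\{u\in D_1\},\ \{\ell_t^-\le\delta\}\cap\{u\in D_1\}\big),\qquad|\delta|\le2\epsilon.
$$

Since $\ell_t^+=\ell_t^-$ off $D$, excision identifies the homology of $E_t(\delta)$ with that of $(\{\ell_t^+\le\delta\omega\},\{\ell_t^-\le\delta\omega\})$. By the claim and the five lemma, every inclusion $E_t(\delta)\subseteq E_t(\delta')$ induces an isomorphism.

For $t'$ near $t$, uniform continuity on the compact level sets gives

$$
E_t(-\epsilon)\subseteq E_{t'}(0)\subseteq E_t(\epsilon)\subseteq E_{t'}(2\epsilon).
$$

Both composites of two consecutive inclusions induce isomorphisms, so the middle inclusion does too. Hence $H_*(E_{t'}(0))\cong H_*(E_t(0))$. Since $[0,1]$ is connected, the lemma follows. ∎
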